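# A short proof of the differentiability of the metric projection onto a convex set with singular boundary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the metric projection onto a nonempty closed convex set $K\subset\mathbf R^n$. Suppose that, for each $r$, the points with an $r$ dimensional normal cone form an $n-r$ dimensional manifold of class $p\ge2$, and that the normal cones satisfy a continuity condition along these manifolds. Šilhavý proved that $P$ is then of class $p-1$ on the union of the interiors of the inverse images of these manifolds, and that the complement of this union is Lebesgue null. We give a short elementary proof of this theorem and of the accompanying formula for $\mathrm DP$. Both conclusions are drawn from the nonexpansiveness of $P$. It forces the linearized normality condition to be invertible, and it allows the exceptional points to be moved off the exceptional set by an arbitrarily small displacement with a Lipschitz inverse. The normal bundle, the sign of the curvature, and the area and coarea formulas are not needed. An example in $\mathbf R^3$ shows that the continuity condition does not follow from the manifold condition, and that without it the exceptional set can have positive measure.

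**MSC 2020.** 26B25 Primary, 26B05, 52A20.

**Keywords.** Metric projection, normal cone, Fréchet derivative, Lebesgue null set.

**Contents**

1. Introduction
2. The proof
   - 2.1 Normal cones and tangent projections
   - 2.2 The derivative of $P$
   - 2.3 Interior points
   - 2.4 Exceptional points
3. The role of the continuity assumption
4. References

## Chapter 1. Introduction

Let $K\subset\mathbf R^n$ be nonempty, closed and convex, and let $P(x)$ be the point of $K$ nearest to $x$ in the euclidean norm. The metric projection $P$ is a Lipschitz map and so has a derivative almost everywhere. Higher regularity depends on the boundary of $K$. Holmes [7] showed that if $K$ has interior points and a boundary of class $p\ge2$, then $P$ is of class $p-1$ outside $K$. Šilhavý [11] extended this to boundaries with edges and vertices. The purpose of this note is to give a simple proof of his theorem.

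We write
$$N(y)=\{z\in\mathbf R^n: z\cdot(w-y)\le0\ \text{ for all } w\in K\}$$
for the normal cone at $y\in K$, and $\operatorname{ri}N(y)$ for its relative interior. For $r=0,\dots,n$ put
$$T_r=\{y\in K:\dim N(y)=r\},\qquad V_r=P^{-1}(T_r),\qquad W_r=\operatorname{int}V_r .$$
The sets $V_r$ partition $\mathbf R^n$. By a manifold we mean an embedded submanifold of $\mathbf R^n$ without boundary; its tangent and normal spaces are denoted by $\operatorname{Tan}$ and $\operatorname{Nor}$. The hypotheses are those of [11], with $2\le p\le\infty$.

**1.1 Assumption $\mathbf A_r$.** Either $T_r$ is empty or it is a manifold of dimension $n-r$ and class $p$.

**1.2 Assumption $\mathbf B_r$.** To each $y\in T_r$ and $z\in\operatorname{ri}N(y)$ there corresponds an $\varepsilon>0$ such that every $y'\in T_r$ near enough to $y$ satisfies
$$\{z'\in\operatorname{Nor}(T_r,y'):\|z'-z\|<\varepsilon\}\subset N(y').\tag{1.1}$$

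Under $\mathbf A_r$, let $Q_r(y)$ be the orthogonal projection onto $\operatorname{Tan}(T_r,y)$ and $B_r(y)$ the second fundamental form of $T_r$ at $y$. For a normal vector $z$, the linear transformation $C_r(y,z)$ of $\operatorname{Tan}(T_r,y)$ is defined by $c\cdot C_r(y,z)b=z\cdot B_r(y)(b,c)$ for all tangent vectors $b,c$.

**1.3 Theorem** (Šilhavý [11; Theorems 1.6 and 2.3.4]). *Assume $\mathbf A_r$ and $\mathbf B_r$ for $r=0,\dots,n$. Then $P$ is of class $p-1$ on the open set $W=\bigcup_{r=0}^nW_r$, and $E=\mathbf R^n\setminus W$ has Lebesgue measure zero. If $x\in W_r$ and $y=P(x)$, then*
$$\mathrm DP(x)=\big[\mathbf 1_{\operatorname{Tan}(T_r,y)}-C_r(y,x-y)\big]^{-1}Q_r(y).\tag{1.2}$$

As in [11], the smoothness on $W_r$ and (1.2) will be obtained from $\mathbf A_r$ alone.

The original proof studies the map $(y,z)\mapsto y+z$ on the normal bundle of $T_r$. It computes the derivative of this map, inverts it by means of the sign of the second fundamental form, and then measures $E$ by the coarea and area formulas. The same map underlies the treatment of projections onto manifolds by Leobacher & Steinicke [9], whose Theorem C is the counterpart of (1.2).

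A second route can be assembled from the optimization literature. The theory of identifiable surfaces and partial smoothness (Wright [12], Lewis [10], Hare & Lewis [6]) describes $P$ near points $y+z$ with $z\in\operatorname{ri}N(y)$. The remaining points form a null set by Drusvyatskiy & Lewis [3; Theorem 3.3]. The latter result needs no smoothness assumption, but rests on Larman's theorem [8] on the relative boundaries of the faces of an arbitrary convex body.

The proof below uses none of these results. It needs only the basic properties of $P$, the local description of a manifold by equations, and elementary properties of the Lebesgue measure. There are three steps.

(i) We expand the condition that $x-P(x)$ is normal to $T_r$. Since $P$ is Lipschitz, the resulting linear map must be surjective. This gives (1.2), and (1.2) gives the smoothness.

(ii) A nearest point argument shows that $y+\operatorname{ri}N(y)\subset W_r$ for $y\in T_r$.

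(iii) We displace a compact part $Z$ of $E$ by $x\mapsto x+t\nu(P(x))$, where $\nu(y)\in\operatorname{ri}N(y)$. The displaced set is disjoint from $Z$ but close to it, so its measure tends to $0$ with $t$. The displacement leaves $P(x)$ unchanged and can therefore be undone by a Lipschitz map. Hence $Z$ is null.

These steps have antecedents. Step (i) adapts the familiar fact that a smooth map with a Lipschitz right inverse has a surjective derivative (cf. [2; Chapter 1]). Step (ii) is the identification property of [12, 10, 6] and is not new. The idea of proving that boundary points are negligible by pushing them inward occurs in the classical homothety argument for a single convex body, and in work on families of faces, such as Caravenna & Daneri [1]. The simplification in (iii) comes from choosing the displacement as a Lipschitz function of $P(x)$, so that no Jacobian or slicing argument is required.

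The proof occupies Chapter 2. Chapter 3, which is not needed for it, answers in the negative the question raised in [11] whether $\mathbf A_r$ implies $\mathbf B_r$.

## Chapter 2. The proof

In this chapter, up to the final paragraph 2.4.2, $r$ is fixed, $\mathbf A_r$ holds, and $T=T_r$ is nonempty. We drop the index $r$ from $Q_r$, $B_r$ and $C_r$. The Lebesgue measure is denoted by $\mathscr L^n$.

### 2.1 Normal cones and tangent projections

We recall the two standard properties of $P$: for $x,x'\in\mathbf R^n$ and $y\in K$,
$$P(x)=y\iff x-y\in N(y),\qquad\quad\|P(x)-P(x')\|\le\|x-x'\|.\tag{2.1.1}$$

If $y\in T$ and $z\in N(y)$, the function $w\mapsto z\cdot w$ attains its maximum over $T$ at $y$. Thus $N(y)\subset\operatorname{Nor}(T,y)$. Both sets have dimension $r$, so $\operatorname{ri}N(y)$ is the (nonempty) interior of $N(y)$ in $\operatorname{Nor}(T,y)$. As $N(y)$ is a convex cone,
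$$N(y)+t\operatorname{ri}N(y)\subset\operatorname{ri}N(y)\qquad\text{for } t>0.\tag{2.1.2}$$

Each point of $T$ has an open neighborhood $\Omega\subset\mathbf R^n$ in which $T$ is the zero set of a class $p$ map $g:\Omega\to\mathbf R^r$ with surjective derivative. The maps
$$R=\mathrm Dg^{\mathrm T}(\mathrm Dg\,\mathrm Dg^{\mathrm T})^{-1}\mathrm Dg,\qquad Q=\mathbf 1-R$$
are of class $p-1$ on $\Omega$ (with $R=0$ if $r=0$). Their values are orthogonal projections, which at $y\in T\cap\Omega$ are those onto $\operatorname{Nor}(T,y)$ and $\operatorname{Tan}(T,y)$. Expanding $g(y+k)=g(y)$ gives
$$k=Q(y)k+o(\|k\|)\qquad\text{as } k\to0\text{ with } y+k\in T.\tag{2.1.3}$$

The following identity serves only to put the derivative into the form (1.2): for tangent $b$ and normal $z$,
$$C(y,z)b=\mathrm DQ(y)[b]\,z.\tag{2.1.4}$$
Indeed, $B(y)(b,c)$ is the normal part of $\mathrm D\gamma(y)[b]$ for a tangential field $\gamma$ with $\gamma(y)=c$. Differentiating $\gamma=Q\gamma$ shows that $B(y)(b,c)=\mathrm DQ(y)[b]\,c$. Since $\mathrm DQ(y)[b]$ is symmetric, the two sides of (2.1.4) have the same scalar product with every tangent $c$. The right side is itself tangent, as one sees by differentiating $Q=Q^2$ and using $Q(y)z=0$.

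### 2.2 The derivative of $P$

**2.2.1 Proposition.** *Under $\mathbf A_r$, the map $P$ is of class $p-1$ on $W_r$. At each point of $W_r$ the inverse in* (1.2) *exists and* (1.2) *holds.*

**Proof** It suffices to work on the open set $W_r\cap P^{-1}(\Omega)$, with $\Omega$ as above. For $w\in\Omega$ and $z\in\mathbf R^n$ define a linear transformation $A(w,z)$ of $\mathbf R^n$ by
$$A(w,z)b=b-\mathrm DQ(w)[Q(w)b]\,z .$$
Its dependence on $(w,z)$ is of class $p-2$.

Fix $x\in W_r\cap P^{-1}(\Omega)$, put $y=P(x)$, $z=x-y$, and write $A,Q,R$ for $A(y,z),Q(y),R(y)$. For small $h\in\mathbf R^n$ let $k=P(x+h)-y$. Then $\|k\|\le\|h\|$, $y+k\in T$, and $z+h-k$ is normal to $T$ at $y+k$. Since $Qz=0$,
$$0=Q(y+k)(z+h-k)=\mathrm DQ(y)[k]\,z+Qh-Qk+o(\|h\|).$$
By (2.1.3) this says that
$$Ak=Qh+o(\|h\|).\tag{2.2.1}$$

As $AR=R$, it follows that $A(k+Rh)=h+o(\|h\|)$. If $e$ is orthogonal to the range of $A$, we take $h=te$ and form the scalar product with $e$ to get $t\|e\|^2=o(t)$, so $e=0$. Thus $A$ is invertible, and (2.2.1) shows that $P$ is differentiable at $x$ with
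$$\mathrm DP(x)=A\big(P(x),x-P(x)\big)^{-1}Q\big(P(x)\big).\tag{2.2.2}$$

If $P$ is of class $j\le p-2$, so is the right side of (2.2.2), and hence $P$ is of class $j+1$. Starting from $j=0$ we reach class $p-1$. Finally, by (2.1.4), the injective map $A$ restricts on $\operatorname{Tan}(T,y)$ to $\mathbf 1-C(y,z)$. The latter is therefore invertible, and (2.2.2) is (1.2). □

**2.2.2 Remark.** Theorem 2.3.4 of [11] also records that $C(y,z)$ is negative semidefinite for $z\in N(y)$. We have not used this, but repeat the argument for completeness. If $a$ is a class 2 curve in $T$ with $a(0)=y$ and $\dot a(0)=b$, then $z\cdot a(t)$ is maximal at $t=0$. Differentiating $\dot a=Q(a)\dot a$ gives $b\cdot C(y,z)b=z\cdot\ddot a(0)\le0$.

### 2.3 Interior points

**2.3.1 Lemma.** *Under $\mathbf A_r$ and $\mathbf B_r$, if $y\in T$ and $z\in\operatorname{ri}N(y)$, then $y+z\in W_r$.*

**Proof** Put $x=y+z$ and let $x_i\to x$. We must show that $x_i\in V_r$ for large $i$. Let $U$ be a compact neighborhood of $y$ in $T$, and let $y_i$ be a point of $U$ nearest to $x_i$. Any cluster point of the $y_i$ is a point of $U$ nearest to $x$, and so equals $y$, because $P(x)=y\in U\subset K$. Thus $y_i\to y$ and $x_i-y_i\to z$.

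For large $i$, the point $y_i$ is interior to $U$ in $T$, and its minimizing property gives $x_i-y_i\in\operatorname{Nor}(T,y_i)$. By $\mathbf B_r$ we then have $x_i-y_i\in N(y_i)$ for large $i$, that is, $P(x_i)=y_i\in T$. □

### 2.4 Exceptional points

We use the fact that a map with Lipschitz constant $\lambda$ from a subset of $\mathbf R^n$ into $\mathbf R^n$ multiplies the outer Lebesgue measure by at most $(\lambda\sqrt n)^n$. Indeed, it sends the part of its domain lying in a cube of side $s$ into a cube of side $\lambda\sqrt n\,s$.

**2.4.1 Proposition.** *Under $\mathbf A_r$ and $\mathbf B_r$, the set $V_r\setminus W_r$ is Lebesgue null.*

**Proof** Fix $y_0\in T$ and $z_0\in\operatorname{ri}N(y_0)$. The normal field $\nu(y)=R(y)z_0$ is of class 1 near $y_0$, and $\nu(y_0)=z_0$. By $\mathbf B_r$ at $(y_0,z_0)$, for $y\in T$ near $y_0$ the vector $\nu(y)$ lies in an open subset of $\operatorname{Nor}(T,y)$ contained in $N(y)$. Hence $y_0$ has a compact neighborhood $U$ in $T$ on which $\nu$ is Lipschitz, with constant $L$ say, and
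$$\nu(y)\in\operatorname{ri}N(y)\qquad\text{for all } y\in U.$$
Countably many such neighborhoods cover $T$. It is therefore enough to show that every nonempty compact subset $Z$ of the closed set $P^{-1}(U)\setminus W_r$ is null.

For $0<t\le1$ put
$$x_t=x+t\nu(P(x)),\qquad Z_t=\{x_t:x\in Z\}.$$
If $x\in Z$ and $y=P(x)$, then $x_t-y\in\operatorname{ri}N(y)$ by (2.1.2). Thus (2.1.1) and Lemma 2.3.1 give
$$P(x_t)=P(x),\qquad x_t\in W_r .\tag{2.4.1}$$

By the second relation, the compact set $Z_t$ is disjoint from $Z$. Hence
$$Z_t\subset\{w\in\mathbf R^n:0<\operatorname{dist}(w,Z)\le t\max\nolimits_U\|\nu\|\}.$$
The sets on the right are bounded and decrease to the empty set as $t\downarrow0$, so $\mathscr L^n(Z_t)\to0$.

By the first relation, $Z$ is the image of $Z_t$ under $w\mapsto w-t\nu(P(w))$. Since $P$ is nonexpansive, this map has Lipschitz constant at most $1+L$ on $Z_t$. Consequently
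$$\mathscr L^n(Z)\le\big((1+L)\sqrt n\big)^n\,\mathscr L^n(Z_t)\to0 .\qquad\square$$

**2.4.2 Proof of Theorem 1.3.** If $T_r$ is empty, so are $V_r$ and $W_r$. For all other $r$, Proposition 2.2.1 gives the smoothness on $W_r$ and (1.2). Since the $V_r$ partition $\mathbf R^n$, we have $E=\bigcup_{r=0}^n(V_r\setminus W_r)$, which is null by Proposition 2.4.1. □

## Chapter 3. The role of the continuity assumption

The function used below is related to the example $\sqrt{s^4+t^2}$ of Drusvyatskiy & Lewis [4]. We add a crease and let the subdifferential jump on a set of positive measure.

**3.1 Proposition.** *There is a closed convex set $K\subset\mathbf R^3$ which satisfies $\mathbf A_0,\dots,\mathbf A_3$ with $p=\infty$, and for which $V_2\setminus W_2$ has positive measure. In particular, $E$ is not null and $\mathbf B_2$ fails.*

**Proof** Let $F\subset\mathbf R$ be compact, nowhere dense and of positive measure. Let $\eta\ge0$ be a class $\infty$ function on $\mathbf R$ with zero set $F$ and $|\eta''|\le1$. Such a function is obtained by summing sufficiently small smooth functions, each positive exactly on one component of $\mathbf R\setminus F$. Let $K$ be the epigraph of
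$$f(s,t)=s^2+|t|+\sqrt{\eta(s)^2+t^2}=|t|+\max_{\alpha^2+\beta^2\le1}\big(s^2+\alpha\eta(s)+\beta t\big).$$
The second expression shows that $f$ is convex.

The function $f$ is of class $\infty$ where $t\ne0$, and $f(s,0)=s^2+\eta(s)$. The one-sided derivatives of $f(s,\cdot)$ at $0$ are $\pm m(s)$, where $m=2$ on $F$ and $m=1$ elsewhere. Hence the subdifferential of $f$ at $(s,0)$ is $\{2s+\eta'(s)\}\times[-m(s),m(s)]$, and at $y(s)=(s,0,f(s,0))$ we have
$$N(y(s))=\{\lambda(2s+\eta'(s),\beta,-1):\lambda\ge0,\ |\beta|\le m(s)\}.\tag{3.1}$$
Thus $T_0=\operatorname{int}K$, $T_1$ is the part of the graph of $f$ where $t\ne0$, $T_2=\{y(s):s\in\mathbf R\}$, and $T_3=\emptyset$. This verifies $\mathbf A_0,\dots,\mathbf A_3$.

Put $x(s,\lambda,\beta)=y(s)+\lambda(2s+\eta'(s),\beta,-1)$, and let $\lambda>0$ and $1<\beta<2$. If $s\in F$, then $x(s,\lambda,\beta)\in V_2$ by (3.1). If $s\notin F$, then $x(s,\lambda,\beta)\notin V_2$. Indeed, $T_2$ lies in the plane $t=0$, so $x(s,\lambda,\beta)$ has the same nearest points in $T_2$ as $x(s,\lambda,0)$, namely $y(s)$ alone. If its projection onto $K$ were in $T_2$, it would therefore be $y(s)$, which (3.1) excludes.

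Since $\mathbf R\setminus F$ is dense, it follows that $x(s,\lambda,\beta)\in V_2\setminus W_2$ whenever $s\in F$. On $F$ we have $\eta=\eta'=0$, so these points form the image of $F\times(0,\infty)\times(1,2)$ under
$$(s,\lambda,\beta)\mapsto\big(s(1+2\lambda),\ \lambda\beta,\ s^2-\lambda\big).$$
This map has Jacobian $\lambda(1+2\lambda+4s^2)>0$. It is thus a local diffeomorphism, and the image has positive measure. By Proposition 2.4.1, $\mathbf B_2$ cannot hold. □

For the finer relations between the smoothness of $P$ and that of the boundary in the absence of singular points, see Fitzpatrick & Phelps [5].

## Chapter 4. References

1. Caravenna, L.; Daneri, S.: *The disintegration of the Lebesgue measure on the faces of a convex function* J. Funct. Anal. **258** (2010) 3604–3661
2. Dontchev, A. L.; Rockafellar, R. T.: *Implicit functions and solution mappings* New York, Springer (2009)
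3. Drusvyatskiy, D.; Lewis, A. S.: *Generic nondegeneracy in convex optimization* Proc. Amer. Math. Soc. **139** (2011) 2519–2527. Numbering as in arXiv:1005.1082.
4. Drusvyatskiy, D.; Lewis, A. S.: *Optimality, identifiability, and sensitivity* (2012) arXiv:1207.6628, Example 4.12.
5. Fitzpatrick, S.; Phelps, R. R.: *Differentiability of the metric projection in Hilbert space* Trans. Amer. Math. Soc. **270** (1982) 483–501
6. Hare, W. L.; Lewis, A. S.: *Identifying active constraints via partial smoothness and prox-regularity* J. Convex Anal. **11** (2004) 251–266
7. Holmes, R. B.: *Smoothness of certain metric projections on Hilbert space* Trans. Amer. Math. Soc. **184** (1973) 87–100
8. Larman, D. G.: *On a conjecture of Klee and Martin for convex bodies* Proc. London Math. Soc. (3) **23** (1971) 668–682
9. Leobacher, G.; Steinicke, A.: *Existence, uniqueness and regularity of the projection onto differentiable manifolds* (2020) arXiv:1811.10578
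10. Lewis, A. S.: *Active sets, nonsmoothness, and sensitivity* SIAM J. Optim. **13** (2002) 702–725
11. Šilhavý, M.: *Differentiability of the metric projection onto a convex set with singular boundary points* J. Convex Anal. **22** (2015) 969–997. Numbering as in Preprint 33-2014, Institute of Mathematics of the AV ČR.
12. Wright, S. J.: *Identifiable surfaces in constrained optimization* SIAM J. Control Optim. **31** (1993) 1063–1079
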